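\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}

\title{Sharp Rates for the Recurrence-Time Search in Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The encoding approach of Wang and Hsieh segments a Bernoulli sequence by merging nearby 1's, discarding short windows, and choosing both thresholds by penalized likelihood. Its theory assumes that this step is consistent. We determine what the search actually returns. For a single change between probabilities $p<p'$ in a sequence of length $N$, let $\rho=\log(1-p)/\log(1-p')$ and $\theta=\rho/(1+\rho)$. Under BIC, the number of reported change points is of exact order $(N\log N)^\theta/\log N$, and the nearest one misses the truth by a distance of exact order $(N\log N)^\theta$. We obtain the exponent for every pattern of finitely many changes, together with the best accuracy available to any choice of thresholds. Consistent tuning is possible if and only if one probability level is crossed by all the changes, and it needs a polynomially large penalty. The aggregated multivariate estimator is nevertheless consistent when the number of changes is known. Finally, we show that for these patterns pooling $c\log N$ recurrence times removes the polynomial error once $c$ passes an explicit sharp threshold.

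\section{Introduction}

Many records consist of the times at which an event recurs, and a change in the underlying system shows up as a change in how closely the events follow one another. A simple way to segment such a record is to join events separated by short gaps and to keep the groups that are long enough. Rules of this type are used for tiling arrays (Kampa et al.\ (2004)), CpG islands (Hackenberg et al.\ (2006)), and volatility phases (Hsieh et al.\ (2012); Wang and Hsieh (2021b)).

Wang and Hsieh (2021a) built a nonparametric method for multivariate time series on this rule. They encode the observations into Bernoulli sequences, run over all gap thresholds and length thresholds in each sequence, select a segmentation by penalized likelihood, and aggregate the results. Their consistency theorems take consistent estimates from the Bernoulli sequences as a hypothesis. Whether their search delivers such estimates is not examined.

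Two lines of work suggest that it might. Unrestricted maximum likelihood locates a Bernoulli change with an error bounded in probability (Hinkley and Hinkley (1970)), and penalized or multiscale likelihood methods recover the number of changes (Yao (1988); Frick et al.\ (2014)). The merging step is single linkage, which on the line separates high-density clusters consistently (Hartigan (1981); see also Penrose (1995)). However, separating clusters does not locate their ends. The rates of Chaudhuri and Dasgupta (2010), and those of Wang et al.\ (2019) for densities with jumps, concern procedures that average over a growing number of neighbors. The closest work is by Arias-Castro and Grimmett (2013), who showed that tests based on the connected components of thresholded data are suboptimal for detecting hypercubes. Their results concern testing, and do not give the number or the locations of estimated changes.

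In this paper we ask how much is lost when the likelihood is maximized only over the segmentations that the two thresholds can produce. The loss turns out to be polynomial in the sample size, with an exponent that depends on the probabilities. A low gap threshold breaks a dense segment into pieces, while a high one lets it spill into its sparse neighbor. We find the rate of this trade-off for all choices of thresholds at once, and then find where the penalized likelihood settles on it. To our knowledge, no localization rates were previously available for this search.

Section~2 sets out the model and the algorithm. Section~3 gives the best accuracy among the candidate segmentations, and Section~4 describes the selected one. Section~5 treats the aggregated estimator, and Section~6 the effect of pooling recurrence times. Section~7 lists values of the exponents.

\section{Recurrence Times of a Bernoulli Sequence}

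\subsection{Background}

Let $E_1,\dots,E_N$ be independent, with $E_t\sim Bern(p_i)$ on the $i$-th segment $(\tau_i,\tau_{i+1}]$, where $0=\tau_0<\dots<\tau_{k+1}=N$. The number $k\ge1$ and the probabilities $p_i\in(0,1)$ are fixed, $p_{i-1}\ne p_i$, and the ratios $\tau_i/N$ have distinct limits. We call $\lambda_i=-\log(1-p_i)$ the rate of segment $i$. For $i=1,\dots,k$ put $a_i=\min(\lambda_{i-1},\lambda_i)$ and $b_i=\max(\lambda_{i-1},\lambda_i)$, and define
\[
a=\max_i a_i,\qquad b=\min_i b_i,\qquad \rho=\min(1,a/b),\qquad \theta=\frac{\rho}{1+\rho}.
\]
The pattern is \emph{separable} if $a<b$, that is, if some level is crossed by every change. Its segments then alternate between \emph{sparse} ones, of rate at most $a$, and \emph{dense} ones, of rate at least $b$. A single change is separable, while a staircase $p_0<p_1<p_2$ is not.

For $S\subset\{1,\dots,N-1\}$, let $d_i(S)$ be the distance from $\tau_i$ to $S$, with $d_i(\emptyset)=N$, and let $d(S)=\max_i d_i(S)$. We write $Y\asymp_P y$ if $Y/y$ and $y/Y$ are both $O_P(1)$, and ``w.h.p.'' for ``with probability tending to one''. The symbol $\omega$ denotes a deterministic sequence tending to infinity as slowly as we wish. Recall that $Y=O_P(y)$ if $|Y|\le\omega y$ w.h.p.\ for every such $\omega$.

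\subsection{The Searching Algorithm}

Let $s_1<\dots<s_M$ be the positions of the 1's, with $s_0=0$ and $s_{M+1}=N+1$. The recurrence times, or \emph{gaps}, are $R_j=s_j-s_{j-1}-1$. The search in Section~2.2 of Wang and Hsieh (2021a) marks the gaps in increasing order. It does not specify an order for ties, so we break them at random, using independent uniform variables $U_j$ on $(0,1)$. Let $\ell(S)$ be the maximized log-likelihood with one parameter for each block cut out by $S$.

\medskip
\noindent\rule{\textwidth}{0.8pt}\\
\textbf{Algorithm 1} (Wang and Hsieh)\\
Loop: over levels $x\ge0$ and integers $C\ge0$\\
\indent 1. Mark gap $j$ if $R_j+U_j\le x$.\\
\indent 2. Each maximal run $j,\dots,j'$ of marked gaps is a \emph{window}, with boundaries $s_{j-1}$ and $s_{j'}$. Keep the windows having more than $C$ gaps.\\
\indent 3. The \emph{candidate} $S(x,C)$ is the set of their boundaries in $\{1,\dots,N-1\}$.\\
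Output: a candidate $\hat S$ minimizing $L(S)=-\ell(S)+\beta|S|$, and $\hat k=|\hat S|$.\\
\rule{\textwidth}{0.8pt}
\medskip

With $2|S|+1$ parameters counted, $\beta$ equals their penalty coefficient $\phi(N)$. Thus $\beta=2$ is AIC and $\beta=\log N$ is BIC.

\subsection{Gaps Near a Change Point}

For $0\le i\le k+1$, define the \emph{junction} $J_i$ by $s_{J_i-1}\le\tau_i<s_{J_i}$. The gaps $J_i<j<J_{i+1}$ are the \emph{inner gaps} of segment $i$. Prolonging the segment by independent trials shows that, read from either end, they form an initial piece of an i.i.d.\ sequence with $P(R\ge n)=e^{-\lambda_i n}$. This piece has at most $N$ terms, and w.h.p.\ at least $\kappa N$ terms, for a constant $\kappa>0$.

All junction gaps are $O_P(1)$. For $1\le i\le k$, the gaps $R_{J_i+j}$ with $|j|\le\kappa N$ coincide w.h.p.\ with independent variables. These have rate $\lambda_{i-1}$ for $j<0$ and rate $\lambda_i$ for $j>0$, and the one at $j=0$ is the sum of one gap of each rate. We compute with these independent versions throughout. In particular, $n$ gaps counted from $J_i$ span at least $n$ and at most $O_P(n)$ time points.

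A gap of rate $\lambda$ is unmarked at level $x$ with probability $q_\lambda(x)$, the linear interpolation of $e^{-\lambda x}$ between integers. It decreases in $\lambda$ and in $x$, and
\[
e^{-\lambda x}\le q_\lambda(x)\le e^{\lambda}e^{-\lambda x}.
\]
The following two observations hold for any way of marking the gaps. Let $1\le D=o(N)$, and let $\mathcal J_i=\{j:|j-J_i|\le D+1\}$, a set of at most $5D$ indices.

\begin{itemize}
\item[(O1)] If $d_i(S)\le D$, then $\mathcal J_i$ contains an unmarked gap, and also the first or last gap of a kept window. These are the two gaps that meet at the point of $S$ nearest to $\tau_i$.
\item[(O2)] Fix a change with $b_i=b$. If $|S|\le k$ and $d(S)\le D$, then in one of its two adjacent segments, both of rate at most $b$, all inner gaps numbered from $\kappa N/3$ to $2\kappa N/3$ are marked. Indeed, $S$ has one point near each change and no others. The window ending near $\tau_i$ therefore covers an adjacent segment, except for at most $D$ time points at each end.
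\end{itemize}

\section{Accuracy of the Candidate Segmentations}

We first set the likelihood aside and consider
\[
d^*(K)=\min\{d(S): S \text{ is a candidate and } |S|\le K\}.
\]
This is the error of an oracle that knows the true changes and chooses $x$ and $C$ after seeing the data. The main difficulty is to show that $C$ cannot discard the spurious windows while keeping the useful ones.

\begin{lemma}\label{pin}
Let $K,D\ge1$ be deterministic, with $u=N/K\to\infty$ and $D^\sigma\le u$ for a fixed $\sigma>1$. Then w.h.p.\ every $S=S(x,C)$ with $|S|\le K$ and $d(S)\le D$ satisfies
\[
e^{ax}\le\omega D\qquad\text{and}\qquad e^{bx}\ge u/\omega .
\]
The first bound needs only $d(S)\le D=o(N)$.
\end{lemma}

\begin{proof}
Take a change with $a_i=a$. At the level where $e^{ax}=\omega D$, some gap of $\mathcal J_i$ is unmarked with probability at most $5e^a/\omega+o(1)$. Marked gaps stay marked at higher levels, so (O1) gives the first bound.

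For the second bound we may assume $\omega\le\log u$. Take a change with $b_i=b$, and index the levels by $\mu(x)=-\log(1-q_b(x))$. This decreases in $x$, and a gap of rate $b$ is marked with probability $e^{-\mu}$. The gaps around $J_i$ stochastically dominate i.i.d.\ gaps of rate $b$, which we may use to bound from above the probability of finding marked strings. Since $5Du^{-2}\to0$, (O1) shows that w.h.p.\ only levels with $\mu\le2\log u$ can occur. If $e^{bx}<u/\omega$, then $\mu(x)>\omega/u$. It thus suffices to exclude the range $\omega/u\le\mu\le2\log u$.

Fix $\nu\in(1,\sigma)$, and cover this range by the grid $\mu_l=\nu^l\omega/u$, where $0\le l=O(\log u)$. Put
\[
Q_l=1-e^{-\mu_l},\quad w_l=\frac{(l+1)^2\sqrt\omega}{u},\quad z_l=\Big(\frac{w_l}{Q_l}\Big)^{1/\nu},\quad n_l=\Big\lceil\frac{\log(1/z_l)}{\mu_l}\Big\rceil .
\]
We have $D\sum_l w_l^{1/\nu}\le u^{1/\sigma-1/\nu}(\log u)^{O(1)}\to0$. Using $Q_lz_l\le w_l^{1/\nu}$ and $1/Q_l\le1+1/\mu_l$, we obtain
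\begin{equation}\label{sum}
\sum_l(1+5DQ_l)z_l\le 6D\sum_l w_l^{1/\nu}+\sum_l\Big(\frac{(l+1)^2}{\nu^l\sqrt\omega}\Big)^{1/\nu}\to0 .
\end{equation}
In particular $z_l<1$. Also $\log(1/z_l)\le Q_l/w_l\le\mu_l/w_l$, so $1\le n_l\le1+1/w_0=o(N)$.

Consider the strings of $n_l$ consecutive gaps that are marked at level $\mu_l$ and start in $\mathcal J_i$. The leftmost one either starts at the left end of $\mathcal J_i$ or follows an unmarked gap. For i.i.d.\ gaps of rate $b$, such a string therefore exists with probability at most $(1+5DQ_l)e^{-\mu_ln_l}\le(1+5DQ_l)z_l$. The same holds for strings that end in $\mathcal J_i$. By (\ref{sum}), w.h.p.\ there is no string of either kind, for any $l$.

Next, among the first $\lfloor\kappa N/2\rfloor$ inner gaps of a segment of rate $b$, let $Z_l$ count those that are unmarked at level $\mu_l$ and are followed by $n_l-1$ gaps marked at level $\mu_{l+1}$. Each gap is counted with probability
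\[
Q_le^{-\nu\mu_l(n_l-1)}\ge Q_lz_l^\nu=w_l .
\]
Any two of these events are disjoint or independent, so $\mathrm{Var}\,Z_l\le EZ_l$. Moreover $EZ_l\ge\kappa(l+1)^2K\sqrt\omega/3$. Chebyshev's inequality, summed over $l$, shows that w.h.p.\ $Z_l>K$ for every $l$.

Now suppose $\mu_l\le\mu(x)<\mu_{l+1}$ and $d(S(x,C))\le D$. The kept window given by (O1) is marked at level $\mu_l$, so it has at most $n_l-1$ gaps. Hence $C<n_l-1$. Every gap counted by $Z_l$ is unmarked at level $x$, and the next $n_l-1$ gaps are marked at level $x$. A kept window thus starts after each of them, and $|S(x,C)|\ge Z_l>K$.
\end{proof}

\begin{theorem}\label{frontier}
Let $K$ be deterministic, with $k\le K=o(N)$.
\begin{enumerate}
\item If the pattern is separable, then $d^*(K)\asymp_P(N/K)^\rho$.
\item Otherwise, $d^*(K)=O_P(N/K)$, and $d^*(K)\ge(N/K)^{1-\delta}$ w.h.p.\ for every $\delta\in(0,1)$. Moreover, $d^*(k)\asymp_P N$.
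\end{enumerate}
\end{theorem}

\begin{proof}
We may take $K$ to be an integer. Let $u=N/K$ and $\omega\le\log u$.

\emph{Lower bounds.} In the separable case, apply Lemma~\ref{pin} with $D=u^\rho/\omega^3$ and $\sigma=1/\rho$. A candidate with $|S|\le K$ and $d(S)\le D$ would satisfy $(u/\omega)^\rho\le e^{ax}\le u^\rho/\omega^2$, which is impossible. If $a\ge b$, the choice $D=u^{1-\delta}$ leads to $u/\omega\le e^{bx}\le e^{ax}\le\omega u^{1-\delta}$, which is also impossible.

For the last assertion, let $D=N/\omega^3$. By (O2), w.h.p.\ a candidate with $|S|\le k$ and $d(S)\le D$ has $e^{bx}\ge N/\omega$, because $(1-\omega/N)^{\kappa N/4}\to0$. This contradicts $e^{bx}\le e^{ax}\le\omega D$.

\emph{Upper bound, separable case.} Choose $e^{bx}=\omega u$ and $C=\lfloor u^{(1+\rho)/2}\rfloor$. Let $Z$ be the number of unmarked inner gaps in dense segments, plus the number of strings of $C$ consecutive marked inner gaps in sparse segments. Since $q_a(x)\ge(\omega u)^{-\rho}$,
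\[
EZ\le(k+1)N\big[q_b(x)+e^{-Cq_a(x)}\big]=o(K).
\]
All junctions are marked w.h.p., and then every point of $S=S(x,C)$ borders an unmarked inner gap. At most $k$ points lie between a window containing some $J_i$, $1\le i\le k$, and the first unmarked gap on the sparse side of $J_i$. Every other point either borders an unmarked gap of a dense segment, or bounds a window containing a string counted by $Z$. Thus $|S|\le k+2Z$, and
\[
P(k+2Z\ge K+1)\le\frac{2EZ}{K-k+1}\le\frac{2k\,EZ}{K}\to0 .
\]
As $Cq_b(x)\to0$, the first $C$ gaps on the dense side of each change are marked w.h.p., so the window containing $J_i$ is kept. On the sparse side it ends after $O_P(1/q_a(x))$ gaps. Hence $d(S)=O_P((\omega u)^\rho)$, where $\omega$ is arbitrary.

\emph{Upper bound, nonseparable case.} Choose $x=1/(\omega u)$ and $C=0$. The expected number of marked gaps is at most $(N+1)x=o(K)$, so $|S|\le K$ w.h.p. In the prolonged sequence of inner gaps to the right of $J_i$, the first marked gap has number $T=O_P(\omega u)$, and $T>1$ w.h.p. If $T\le\kappa N$, a window starts there. Otherwise $d_i(S)\le N\le T/\kappa$. In both cases $d_i(S)=O_P(\omega u)$.
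\end{proof}

The lower bounds apply to every rule for choosing the thresholds. They also cover rules that use only integer thresholds, where ties play no role. For a nonseparable pattern, even the oracle has the same exponent as a grid of $K$ equally spaced points that ignores the data.

\section{Selection by Penalized Likelihood}

\subsection{Likelihood Bounds}

Let $r_t=P(E_t=1)$, let $\ell_0$ be the log-likelihood at these true values, and let $\hat r_S$ be the vector of probabilities fitted with $S$. Put $S^+=S\cup\{\tau_1,\dots,\tau_k\}$, and define the nonnegative quantities
\[
\Gamma(S)=\ell(S^+)-\ell(S),\qquad \Delta(S)=\ell(S^+)-\ell_0 .
\]
They measure underfitting and overfitting, and $L(S)+\ell_0=\beta|S|+\Gamma(S)-\Delta(S)$. The next lemma uses the usual counting argument of model selection (see Lebarbier (2005)), with the constant tracked closely enough to include BIC.

\begin{lemma}\label{lik}
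There are constants $A_1,A_2>0$ such that, for all $S$,
\begin{equation}\label{det}
L(S)+\ell_0\le\beta|S|+A_1d(S),\qquad A_2d(S)\le\|\hat r_S-r\|^2\le\Gamma(S)+\Delta(S).
\end{equation}
For each fixed $\zeta\in(0,1)$, w.h.p.\ all $S$ satisfy
\begin{equation}\label{over}
\Delta(S)\le4(|S|+k+2)\log N,\qquad \Delta(S)\le(1-\zeta/2)|S|\log N+N^{2\zeta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h_0$ be the length of the shortest segment, which is of order $N$. If $d(S)<h_0/2$, use the true probabilities with each change moved to its nearest point of $S$. This alters at most $kd(S)$ terms of $\ell_0$, each by a bounded amount. Otherwise, use $\ell_0-\ell(S)\le N\log2$. This proves the first inequality.

A function that is constant on the blocks of $S$ is constant on $(\tau_i-h,\tau_i+h]$, where $h=\min(d_i(S),h_0)$. Its squared distance from $r$ is therefore at least $h(p_i-p_{i-1})^2/2$, which gives the second inequality. Pinsker's inequality gives $\Gamma\ge2\|\hat r_{S^+}-\hat r_S\|^2$ and $\Delta\ge2\|\hat r_{S^+}-r\|^2$, and the third follows.

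If $S^+$ has $n$ blocks, then $\Delta(S)$ is a sum of $n$ independent terms $|I|\,\KL(\bar E_I\|p_I)$. Here $\bar E_I$ and $p_I$ are the sample mean and the true mean on block $I$, and $\KL$ is the Bernoulli divergence. By Chernoff's bound, each term exceeds $z$ with probability at most $2e^{-z}$. Its moment generating function at $\eta\in(0,1)$ is thus at most $2/(1-\eta)$. There are at most $(eN/n)^n$ partitions into $n$ blocks. Hence, with probability at least $1-1/N$, every $S$ satisfies
\[
\eta\,\Delta(S)\le n\log\frac{2eN}{(1-\eta)n}+2\log N,\qquad n\le|S|+k+1 .
\]
Taking $\eta=1/2$ gives $\Delta\le4(n+1)\log N$ for large $N$. This proves the first bound in (\ref{over}), and also the second when $n\le N^\zeta$. When $n>N^\zeta$, the right side is at most $(1-\zeta+o(1))|S|\log N$, and we take $\eta$ close to $1$.
\end{proof}

\subsection{Spurious Change Points}

Every reported point costs $\beta$, and every misplaced observation costs a constant. By Theorem~\ref{frontier}, the two costs balance at
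\[
D_N=(N\beta)^\theta,\qquad K_N=D_N/\beta,\qquad\text{for which}\quad (N/K_N)^\rho=D_N .
\]

\begin{theorem}\label{main}
Suppose $\log N\le\beta=o(N^\rho)$, so that $K_N\to\infty$. Then $\|\hat r_{\hat S}-r\|^2=O_P(D_N)$.
\begin{enumerate}
\item If the pattern is separable, then
\[
\hat k\asymp_P\frac{(N\beta)^{a/(a+b)}}{\beta},\qquad d_i(\hat S)\asymp_P(N\beta)^{a_i/(a+b)}\quad(i=1,\dots,k),
\]
and w.h.p.\ the point of $\hat S$ nearest to $\tau_i$ lies on its sparse side.
\item Otherwise, $\hat k=N^{o_P(1)}\sqrt{N/\beta}$ and $d(\hat S)=N^{o_P(1)}\sqrt{N\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Compare $\hat S$ with the candidate attaining $d^*(K_N)$. By (\ref{det}) and Theorem~\ref{frontier},
\[
\beta\hat k+\Gamma(\hat S)-\Delta(\hat S)\le\Lambda:=\beta K_N+A_1d^*(K_N)=O_P(D_N).
\]
By (\ref{over}), w.h.p.\ $\Delta(\hat S)\le(1-\zeta/2)\beta\hat k+N^{2\zeta}$, and so $\zeta\beta\hat k/2+\Gamma(\hat S)\le\Lambda+N^{2\zeta}$. Together with (\ref{det}), this gives
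\begin{equation}\label{oracle}
\beta\hat k+\|\hat r_{\hat S}-r\|^2=O_P(\Lambda+N^{2\zeta}).
\end{equation}
Taking $2\zeta<\theta$ yields the bound on the fitted probabilities, as well as $\hat k=O_P(K_N)$ and $d(\hat S)=O_P(D_N)$. Since $D_N=o(N)$, we also have $\hat k\ge k$ w.h.p.

The lower bounds use the fact that $\hat k\le K$ implies $d(\hat S)\ge d^*(K)$. In the nonseparable case, $K=\omega K_N$ gives $d(\hat S)\ge N^{-\delta}D_N$ w.h.p., for every $\delta>0$. Similarly, $k\le\hat k\le N^{-\delta}K_N$ would w.h.p.\ force $d(\hat S)\ge N^{\delta/2}D_N$, against the upper bound. This proves part 2. In the separable case, $\hat k\le K_N/\omega$ would force $d(\hat S)\ge d^*(K_N/\omega)\asymp_P\omega^\rho D_N$. Hence $\hat k\asymp_P K_N$.

It remains to treat the individual errors in the separable case. Write $\hat S=S(\hat x,\hat C)$, fix $\sigma\in(1,1/\rho)$, and let $\omega\le\log\log N$. Lemma~\ref{pin}, with $K=\omega K_N$ and $D=\omega D_N$, gives w.h.p.
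\[
e^{a\hat x}\le\omega^2(N\beta)^{a/(a+b)},\qquad e^{b\hat x}\ge\omega^{-2}(N\beta)^{b/(a+b)} .
\]
Thus $\hat x$ lies between $x_\pm=(a+b)^{-1}\log(N\beta)\pm\omega$. Let $n=\lfloor D_N^\sigma\rfloor=o(N)$. Since $nq_b(x_-)\to0$, w.h.p.\ the junction $J_i$ and the first $n$ gaps on its dense side are marked at level $x_-$. Since $2ne^{-nq_a(x_+)}\to0$, w.h.p.\ the first $2n$ gaps on its sparse side contain no $n$ consecutive gaps marked at level $x_+$.

Some kept window has a boundary within $\omega D_N=o(n)$ of $\tau_i$. If it does not contain $J_i$, it lies on the sparse side and has fewer than $n$ gaps, so $\hat C<n$. In either case the window containing $J_i$ is kept, and its boundary on the sparse side is the point of $\hat S$ nearest to $\tau_i$. The number of gaps from $J_i$ to this boundary lies between its values at levels $x_-$ and $x_+$. These are geometric variables with means of order $e^{a_ix_\pm}$. As $\omega$ is arbitrary, $d_i(\hat S)\asymp_P(N\beta)^{a_i/(a+b)}$.
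\end{proof}

BIC therefore reports polynomially many spurious change points for every pattern. Lowering $\beta$ cannot decrease $\hat k$, so the same is true of AIC. The theorem also shows that the error at one change depends, through $a+b$, on segments far away from it.

\subsection{Consistency}

We call a segmentation consistent if it has $k$ points w.h.p.\ and its error $d$ is $o_P(N)$.

\begin{lemma}\label{select}
Suppose that a possibly random family of segmentations contains, w.h.p., a member with $|S|\le k$ and $d(S)=O_P(H)$, where $H\ge\log N$. If $\beta/H\to\infty$ and $\beta=o(N)$, then a minimizer of $L$ over the family is consistent and has error $O_P(H)$.
\end{lemma}

\begin{proof}
Write $\hat S$ for the minimizer and $\hat k$ for its size. By Lemma~\ref{lik},
\[
\beta\hat k+\Gamma(\hat S)\le\beta k+O_P(H)+4(\hat k+k+2)\log N .
\]
Dividing by $\beta$ shows that $\hat k\le k$ w.h.p. Then $A_2d(\hat S)\le\beta(k-\hat k)+O_P(H)$. The right side is $o_P(N)$, which forces $\hat k=k$ w.h.p., and then $d(\hat S)=O_P(H)$.
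\end{proof}

\begin{theorem}\label{cons}
Some rule for selecting a candidate of Algorithm 1 is consistent if and only if the pattern is separable. In that case, if $\beta/N^\rho\to\infty$ and $\beta=o(N)$, then Algorithm 1 is consistent and $d(\hat S)\asymp_P N^\rho$. No consistent rule has a smaller order of error. If $\beta=o(N^\rho)$, then $\hat k\to\infty$ in probability.
\end{theorem}

\begin{proof}
A consistent rule has error at least $d^*(k)$ w.h.p. By Theorem~\ref{frontier}, this is of order $N^\rho$ for a separable pattern and of order $N$ otherwise. Lemma~\ref{select} with $H=N^\rho$ gives the upper bound. The last assertion follows from Theorem~\ref{main} and the monotonicity of $\hat k$ in $\beta$.
\end{proof}

Applied to the family of all segmentations, Lemma~\ref{select} gives consistency with error $O_P(\log N)$ whenever $\log N\ll\beta\ll N$, for every pattern. The polynomial rates above are thus caused by the search. The unrestricted minimizer can be computed in quadratic time (Jackson et al.\ (2005)), which is also the cost of Algorithm 1.

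\section{Multivariate Time Series}

Now let $X_1,\dots,X_N$ be independent, with distributional changes at $\tau_1,\dots,\tau_k$. Fixed cells $B^{(1)},\dots,B^{(V)}$ encode them into the sequences $E^{(j)}_t=\mathbf 1\{X_t\in B^{(j)}\}$. Assume that all cell probabilities lie in $(0,1)$, and that each change alters at least one of them. For each sequence that has a change, let $\theta_j\le1/2$ be the exponent of its own pattern.

Run Algorithm 1 with BIC on each sequence, and collect the fitted probabilities at time $t$ in $\hat r_t\in\mathbb R^V$. With $k$ known, the estimator of Wang and Hsieh (2021a) minimizes
\[
\hat G(t_1,\dots,t_k)=\sum_{i=0}^k\frac{1}{t_{i+1}-t_i}\sum_{t_i<t\le t_{i+1}}\|\hat r_t-\bar r_i\|^2 ,
\]
where $0=t_0<\dots<t_{k+1}=N$ and $\bar r_i$ is the mean of $\hat r_t$ on $(t_i,t_{i+1}]$. By Theorem~\ref{main}, the hypothesis of their consistency theorems fails for this procedure. The conclusion can still be proved.

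\begin{theorem}\label{agg}
Every minimizer $(\hat\tau_1,\dots,\hat\tau_k)$ of $\hat G$ satisfies
\[
\max_i|\hat\tau_i-\tau_i|=O_P\big((N\log N)^{\max_j\theta_j}\big).
\]
If $k=1$ and every cell probability changes, then w.h.p.
\[
|\hat\tau_1-\tau_1|\ge(N\log N)^{\min_j\theta_j}/\omega .
\]
\end{theorem}

\begin{proof}
Let $r_t$ be the vector of true cell probabilities, and let $\mathcal E=\sum_t\|\hat r_t-r_t\|^2$. For a sequence with no change, the proof of (\ref{oracle}) applies with the empty candidate and $\Lambda=0$. Hence $\mathcal E=O_P((N\log N)^{\max_j\theta_j})$. Let $g$ be the step function of block means at the minimizer. With $h_0$ as in Lemma~\ref{lik},
\[
\frac1N\sum_t\|\hat r_t-g_t\|^2\le\hat G(\hat\tau_1,\dots,\hat\tau_k)\le\hat G(\tau_1,\dots,\tau_k)\le\frac{\mathcal E}{h_0} .
\]
So $\sum_t\|g_t-r_t\|^2=O(\mathcal E)$. As in Lemma~\ref{lik}, each $\tau_i$ is then within $O(\mathcal E)$ of one of the $k$ estimates. Since $\mathcal E=o_P(N)$, that estimate is $\hat\tau_i$ w.h.p.

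For the lower bound, let $h=o((N\log N)^{\min_j\theta_j})$ be a positive integer. By Theorem~\ref{main}, w.h.p.\ $\hat r_t$ takes a single value $v$ on $(\tau_1-h,\tau_1+h]$. Let $v_-,W_-$ be the mean and variance of $\hat r_t$ to the left of this interval, and $v_+,W_+$ those to the right. For $|s-\tau_1|\le h$, put $n_-=s$, $n_+=N-s$, $f_-=(\tau_1-h)/n_-$ and $f_+=(N-\tau_1-h)/n_+$. Then
\[
\hat G(s)=\sum_\pm\big[f_\pm W_\pm+f_\pm(1-f_\pm)\|v_\pm-v\|^2\big].
\]
As a function of real $s$, the right side has second derivative
\[
\sum_\pm n_\pm^{-2}\big[2f_\pm W_\pm+(2f_\pm-6f_\pm^2)\|v_\pm-v\|^2\big].
\]
Here $f_\pm\to1$ uniformly and $n_\pm$ is of order $N$. Since $\mathcal E=o_P(N)$, we have $W_\pm=o_P(1)$, and $\|v_--v_+\|$ has a positive limit in probability. The function is therefore strictly concave w.h.p., so it has no integer minimizer with $|s-\tau_1|<h$.
\end{proof}

Theorem~\ref{main} also bears on stability detection, in which each sequence votes for its estimated change points. If a sequence has a separable pattern, the probability that it votes within a fixed distance of one of its changes tends to zero. To capture these votes, the admissible window must grow polynomially with $N$.

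\section{Pooling Strategy}

The difficulty comes from letting a single gap end a window. A classical remedy for single linkage is to look at several neighbors (Wishart (1969); Chaudhuri and Dasgupta (2010)). We now find how many are needed. In step 1 of Algorithm 1, mark index $j$ if
\[
R_j+\dots+R_{j+m-1}+U_j\le x ,
\]
where gaps beyond $R_{M+1}$ count as zero. Keep the other steps, and let $d_m^*$ be the smallest error of a resulting candidate with at most $k$ points.

Suppose $m/\log N\to c\in[0,\infty)$. For $y>0$, define
\[
I_\lambda(y)=(y+c)\,\KL\Big(\frac{c}{y+c}\,\Big\|\,1-e^{-\lambda}\Big)\quad\text{if } y>\frac{c}{e^\lambda-1},
\]
and $I_\lambda(y)=0$ otherwise. This function is continuous and unbounded, and it is strictly increasing where positive. A sum of $m$ gaps is at least $n$ exactly when $n+m-1$ trials contain fewer than $m$ ones. Binomial large deviations therefore give, for gaps of rate $\lambda$,
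\begin{equation}\label{ld}
P\big(R_1+\dots+R_m>y\log N+O(1)\big)=N^{-I_\lambda(y)+o(1)} .
\end{equation}
If $y<c/(e^\lambda-1)$, the complementary probability is at most a negative power of $N$. These are the estimates behind the law of Erd\H{o}s and R\'enyi (1970).

For a separable pattern, put $p=1-e^{-a}$ and $p'=1-e^{-b}$. Let $y_c$ solve $I_b(y_c)=1$, and set
\[
\rho(c)=I_a(y_c)<1,\qquad c^*=\frac{p}{\KL(p\|p')} .
\]
Then $\rho(0)=a/b$. For $c>0$ we have $I_b(c/(e^a-1))=c/c^*$, so $\rho(c)>0$ exactly when $c<c^*$.

\begin{theorem}\label{pool}
Suppose the pattern is separable, and let $\beta=o(N)$.
\begin{enumerate}
\item If $c<c^*$, then $d_m^*=N^{\rho(c)+o_P(1)}$. The pooled search is consistent and attains this rate when $\beta\ge N^{\rho(c)+\delta}$ for some $\delta>0$.
\item If $c>c^*$, then $d_m^*=O_P(\log N)$. The pooled search is consistent with error $O_P(\log N)$ when $\beta/\log N\to\infty$.
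\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, fix $y>y'>y_c$, and take $x=y\log N$ and $C=\lfloor\kappa N/2\rfloor$. By (\ref{ld}) and a union bound, w.h.p.\ every sum of at most $m$ consecutive inner gaps of a dense segment is at most $y'\log N$. The junction gaps are $O_P(1)$. So in each dense segment $i$ the indices $J_i,\dots,J_{i+1}-m+1$ are marked, as are all later indices if $i=k$.

Cut the inner gaps of each sparse segment into disjoint groups of $m$. The first indices of these groups are unmarked independently, each with probability at least $N^{-I_a(y)-o(1)}$. Hence w.h.p.\ any $H=\lceil N^{I_a(y)+\epsilon}\rceil$ consecutive inner indices of a sparse segment include an unmarked one. The exponent of $H$ can be made arbitrarily close to $\rho(c)<1$. If $c>c^*$, we may choose $y<c/(e^a-1)$. The first index of a group is then marked with probability at most a negative power of $N$, and $H=\lceil A\log N\rceil$ suffices for a large constant $A$.

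In both cases the kept windows are exactly one for each dense segment. They have $k$ boundaries in $\{1,\dots,N-1\}$, one within $H+m$ gaps of each of $J_1,\dots,J_k$. Thus $d_m^*=O_P(H)$, and Lemma~\ref{select} gives consistency and the upper bounds for the search.

For the lower bound, let $c<c^*$, take $y<y_c$ close to $y_c$, and put $D=N^{I_a(y)-\epsilon}\ge1$. Suppose a candidate has $|S|\le k$ and $d(S)\le D$. The marked stretch given by (O2) contains at least $\kappa N/(4m)$ disjoint pooled sums. Each exceeds $y\log N$ with probability at least $N^{-I_b(y)-o(1)}$, and $I_b(y)<1$. So w.h.p.\ every such candidate has $x>y\log N$.

Now take a change with $a_i=a$. Each pooled sum indexed by $\mathcal J_i$, with $U_j$ included, is stochastically dominated by $1$ plus a sum of $m+1$ gaps of rate $a$. Since $5DN^{-I_a(y)+o(1)}\to0$, w.h.p.\ all of $\mathcal J_i$ is marked at level $y\log N$. This contradicts (O1), so $d_m^*>D$ w.h.p. Letting $y\uparrow y_c$ and $\epsilon\downarrow0$ completes the proof.
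\end{proof}

In particular, pooling any $m=o(\log N)$ recurrence times leaves the exponent unchanged.

\section{Numerical Illustration}

The table evaluates the formulas above for sequences that alternate between two probabilities. The pairs are those simulated by Wang and Hsieh (2021b).

\begin{center}
\begin{tabular}{ccccc}
\hline
$p$ & $p'$ & $\theta$ & $\rho$ & $c^*$\\
\hline
0.05 & 0.1 & 0.327 & 0.487 & 2.99\\
0.1 & 0.2 & 0.321 & 0.472 & 2.73\\
0.1 & 0.3 & 0.228 & 0.295 & 0.86\\
0.1 & 0.5 & 0.132 & 0.152 & 0.27\\
\hline
\end{tabular}
\end{center}

For example, suppose the probability doubles from $0.1$ to $0.2$. Up to logarithmic factors, BIC reports $N^{0.32}$ change points and misses the true one by $N^{0.32}$. A penalty large enough to give the right number of changes raises the error to order $N^{0.47}$. Pooling $3\log N$ gaps lowers it to $O_P(\log N)$.

\section*{Conclusion}

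The accuracy of the recurrence-time search is governed by the ratio $a/b$. For separable patterns we obtained the exact orders of the number of reported changes and of each localization error. For all other patterns we obtained the number and the largest error up to factors $N^{o(1)}$, and showed that no tuning is consistent. Aggregation with known $k$ restores consistency, although the error can remain polynomial. For separable patterns, pooling $c\log N$ recurrence times with $c>c^*$ makes the error logarithmic. All results are for fixed probabilities and segments of length proportional to $N$.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Arias-Castro, E. and Grimmett, G. R. (2013). Cluster detection in networks using percolation. \emph{Bernoulli} 19, 676--719.

Chaudhuri, K. and Dasgupta, S. (2010). Rates of convergence for the cluster tree. \emph{Advances in Neural Information Processing Systems} 23, 343--351.

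Erd\H{o}s, P. and R\'enyi, A. (1970). On a new law of large numbers. \emph{J. Analyse Math.} 23, 103--111.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Stat. Soc. B} 76, 495--580.

Hackenberg, M. et al. (2006). CpGcluster: a distance-based algorithm for CpG-island detection. \emph{BMC Bioinformatics} 7, 446.

Hartigan, J. A. (1981). Consistency of single linkage for high-density clusters. \emph{J. Amer. Statist. Assoc.} 76, 388--394.

Hinkley, D. V. and Hinkley, E. A. (1970). Inference about the change-point in a sequence of binomial variables. \emph{Biometrika} 57, 477--488.

Hsieh, F., Chen, S.-C. and Hwang, C.-R. (2012). Discovering stock dynamics through multidimensional volatility phases. \emph{Quantitative Finance} 12, 213--230.

Jackson, B. et al. (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Process. Lett.} 12, 105--108.

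Kampa, D. et al. (2004). Novel RNAs identified from an in-depth analysis of the transcriptome of human chromosomes 21 and 22. \emph{Genome Research} 14, 331--342.

Lebarbier, E. (2005). Detecting multiple change-points in the mean of Gaussian process by model selection. \emph{Signal Processing} 85, 717--736.

Penrose, M. D. (1995). Single linkage clustering and continuum percolation. \emph{J. Multivariate Anal.} 53, 94--109.

Wang, D., Lu, X. and Rinaldo, A. (2019). DBSCAN: optimal rates for density-based cluster estimation. \emph{J. Mach. Learn. Res.} 20. arXiv:1706.03113.

Wang, X. and Hsieh, F. (2021a). An encoding approach for stable change point detection. arXiv:2105.05341.

Wang, X. and Hsieh, F. (2021b). Unraveling S\&P500 stock volatility and networks: an encoding-and-decoding approach. arXiv:2101.09395.

Wishart, D. (1969). Mode analysis: a generalization of nearest neighbour which reduces chaining effects. In \emph{Numerical Taxonomy}, Academic Press.

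Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \emph{Statist. Probab. Lett.} 6, 181--189.

\endgroup
\end{document}
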